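# Exact stochastic regret of bandit policies that are robust to adaptive adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-armed bandit policies whose expected regret against every adaptive adversary is at most $n^{\alpha+o(1)}$. In stochastic environments, the best regret of such policies is known to be roughly of order $\log^2 n$. We determine its leading constant for all distributions on $[0,1]$. Asymptotically, a suboptimal arm has to be pulled $(1-\alpha)^2\log^2 n/(2H)$ times if the horizon is known, and $(1-\alpha)\log^2 n/(2H)$ times if it is not. Here $H$ is obtained from the dual formula for the Burnetas–Katehakis divergence by replacing a maximum with an integral. Each bound is attained by one policy in all environments at once. In particular, at the minimax rate $\alpha=1/2$, not knowing the horizon exactly doubles the stochastic regret. We also find the exact price of high probability guarantees.

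## 1. Introduction and notations

In a multi-armed bandit problem, an agent repeatedly selects one of several actions and sees the outcome of that action only. The problem has two classical theories. If the outcomes of each action are i.i.d., the best regret after $n$ rounds is logarithmic, and its leading constant is known (Lai and Robbins, 1985). If they are chosen by an opponent, the best regret is of order $\sqrt n$ (Auer et al., 2002). An agent who expects the first situation but wants protection in the second must keep checking actions that it has already found to be bad. We compute the exact cost of this protection.

The model has the following ingredients:

- a number of arms $K\ge2$ and a horizon $n$;
- at each round $t$, a vector of losses $(Z_{1,t},\dots,Z_{K,t})\in[0,1]^K$, chosen by an adversary;
- at each round $t$, an arm $I_t$ chosen by the agent, who then observes $Z_{I_t,t}$.

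The two choices are simultaneous and may be randomized independently. The adversary is *adaptive*: it may use all past actions. It is *oblivious* if it ignores them. A policy may depend on $n$, and it is *anytime* if it does not. The regret against arm $k$, the regret, and the worst-case expected regret are
$$G_k=\sum_{t=1}^n (Z_{I_t,t}-Z_{k,t}),\qquad R_n=\max_k G_k,\qquad \bar R_n=\sup_{\text{adversaries}}\mathbb E R_n .$$

An *environment* $\theta=(\nu_1,\dots,\nu_K)$ is the adversary that draws all losses independently, with $Z_{k,t}\sim\nu_k$. The $\nu_k$ are arbitrary laws on $[0,1]$. Let $\mu_k$ be the mean of $\nu_k$, let $\mu^*=\min_k\mu_k$ be attained at an arm $k^*$, and set $\Delta_k=\mu_k-\mu^*$. Arm $k$ is suboptimal if $\Delta_k>0$, and $\Delta$ is the smallest positive gap. If $T_k(n)$ is the number of pulls of arm $k$, the *stochastic regret* is
$$\sum_{k}\Delta_k\,\mathbb E_\theta T_k(n)=\mathbb E_\theta G_{k^*}\le \bar R_n. \tag{1}$$

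Without adversaries, the situation is well understood. Burnetas and Katehakis (1996) proved that if the stochastic regret is $o(n^b)$ for all $b>0$ and all $\theta$, then every suboptimal arm satisfies
$$\liminf_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log n}\ge\frac1{D_k(\theta)},\qquad D_k(\theta)=\inf\{KL(\nu_k,Q):\ \mathrm{mean}(Q)<\mu^*\}.$$
Here and below, $Q$ ranges over the laws on $[0,1]$. Honda and Takemura (2010) gave a matching policy. Salomon, Audibert and El Alaoui (2011) called a policy $\alpha$-consistent if the condition holds for $b>\alpha$, and showed that the lower bound is then multiplied by $1-\alpha$.

Bubeck and Slivkins (2012) gave the first policy suited to both models. It has regret $\tilde O(\sqrt n)$ against adaptive adversaries with high probability, and stochastic regret $O(\log^2n)$. Auer and Chiang (2016) showed that the exponent $2$ cannot be lowered, even if one only asks for $\bar R_n=O(n^\alpha)$ with $\alpha<1$. For high probability guarantees, Lee et al. (2021) obtained instance-dependent upper and lower bounds of order $\log^2n$, up to constant factors, in the wider setting of linear bandits. The weaker pseudo-regret criterion $\max_k\mathbb EG_k$ behaves differently, as it is compatible with logarithmic stochastic regret (Auer and Chiang, 2016; Zimmert and Seldin, 2021). These works leave open what replaces the Lai–Robbins constant when the regret $R_n$ itself has to be controlled.

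We answer this question. For $a\ge0$, define
$$\varphi_\nu(a)=\inf_Q\big\{KL(\nu,Q)+a\,\mathrm{mean}(Q)\big\},\qquad H_k(\theta)=\int_0^\infty\big(\varphi_{\nu_k}(a)-a\mu^*\big)_+\frac{da}a. \tag{2}$$
For comparison, Lagrange duality gives $D_k(\theta)=\max_{a\ge0}(\varphi_{\nu_k}(a)-a\mu^*)$ when $\mu^*>0$. We prove that the optimal number of pulls of a suboptimal arm is
$$\mathbb E_\theta T_k(n)=\Big(\frac{c}{H_k(\theta)}+o(1)\Big)\log^2n,$$
where $c$ is given in the table. In it, $\alpha\in[\frac12,1)$, and $\ell\geq0$ is continuous and nondecreasing.

| Requirement against every adversary | Horizon | $c$ |
|---|---|---|
| $\mathbb ER_n\le n^{\alpha+o(1)}$ | known | $(1-\alpha)^2/2$ |
| $\mathbb ER_n\le n^{\alpha+o(1)}$ | unknown | $(1-\alpha)/2$ |
| $\mathbb P(R_n>n^u)\le n^{-\ell(u)+o(1)}$ for all $u\in(\alpha,1)$ | known | $\int_\alpha^1\ell(u)\,du$ |

In each line, the lower bound holds in every environment, and a single policy attains it in all of them, including those with several optimal arms. For $\alpha=\frac12$, the policies of the first two lines have $\bar R_n=O(\sqrt{Kn\log K})$. With a known horizon, one can even keep the minimax leading constant of $\bar R_n$ while being optimal in all environments with a single optimal arm. All results are asymptotic, for fixed $K$ and $\theta$, and we do not optimize lower-order terms.

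Several ingredients come from earlier work.

- The lower bound uses the multi-scale attack of Auer and Chiang (2016), and their adversary that withdraws once it is noticed. At each scale it uses the change of measure for polynomial regret of Salomon et al. (2011).
- The policies follow Bubeck and Slivkins (2012) in sampling bad arms at a rate proportional to $1/t$ and switching after a failed test. As in Auer and Chiang (2016), they spend negative regret earned earlier.

The exact constants come from finding the best attack, which improves a bad arm gradually, and confidence bounds that are exactly dual to it.

Section 2 studies $H_k(\theta)$, and Section 3 proves the lower bounds. Section 4 analyses the procedure from which the optimal policies of Section 5 are built. Section 6 deals with high probability guarantees.

Throughout, $x_+=\max(x,0)$ and $1/\infty=0$. Besides the inequalities of Hoeffding–Azuma and Ville, we use three known results.

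- The anytime version of Exp3-IX (Neu, 2015, Theorem 1) satisfies, for a universal constant $C_0$, every adversary, every $n$ and every $x\ge1$,
$$\mathbb P\big(R_n>C_0\,x\sqrt{Kn\log K}\big)\le e^{-x}. \tag{3}$$
- The empirical distribution function of $m$ i.i.d. variables is uniformly within $x$ of the true one, with probability at least $1-2e^{-2mx^2}$ (Massart, 1990).
- A martingale started at $0$, with increments bounded by $B$ and total conditional variance at most $V$, ever reaches $x>0$ with probability at most $\exp(-x^2/(2V+2Bx))$ (Freedman, 1975).

## 2. Properties of the constant $H_k(\theta)$

The lower bounds use the minimizers in (2). The policies use a dual form, close to the one that Honda and Takemura (2010) gave for $D_k(\theta)$. For $a>0$ and $w\in[0,1]$, set
$$g_\nu(a,w)=1-w+\int\log(w+az)\,d\nu(z).$$

**Lemma 1.** *The function $g_\nu(a,\cdot)$ has a maximizer $w_\nu(a)\ge1-a$ on $[0,1]$, and its maximum is $\varphi_\nu(a)$. The infimum defining $\varphi_\nu(a)$ is attained at a law $Q_a$. The map $a\mapsto\mathrm{mean}(Q_a)$ is nonincreasing, and $\int_0^\lambda\mathrm{mean}(Q_a)\,da=\varphi_\nu(\lambda)$ for all $\lambda>0$.*

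**Proof.** Let $Z\sim\nu$. The function $g_\nu(a,\cdot)$ is concave, and continuous with values in $[-\infty,\infty)$, so it has a maximizer $w$. Its derivative at $v>0$ is $\mathbb E[1/(v+aZ)]-1$, which is nonpositive at $v=1$. Hence, using monotone convergence if $w=0$,
$$\mathbb E\frac1{w+aZ}\le1,\quad\text{with equality if }w>0.$$
Since $Z\le1$, this gives $w\ge1-a$.

Let $Q_a$ be the measure $\nu(dz)/(w+az)$, with any missing mass placed at $0$. Mass can be missing only if $w=0$, and then $\nu(\{0\})=0$. Thus
$$KL(\nu,Q_a)=\mathbb E\log(w+aZ),\qquad a\,\mathrm{mean}(Q_a)=\mathbb E\frac{aZ}{w+aZ}=1-w,$$
and these two quantities add up to $g_\nu(a,w)$. For any $Q$ with $KL(\nu,Q)<\infty$, Jensen's inequality gives
$$\mathbb E\log(w+aZ)\le KL(\nu,Q)+\log\big(w+a\,\mathrm{mean}(Q)\big)\le KL(\nu,Q)+w+a\,\mathrm{mean}(Q)-1.$$
So $Q_a$ is a minimizer and $\varphi_\nu(a)=g_\nu(a,w)$.

Finally, $\varphi_\nu$ is concave as an infimum of affine functions, $0\le\varphi_\nu(a)\le a$, and $\mathrm{mean}(Q_a)$ is a supergradient at $a$. This proves the last sentence of the lemma. ∎

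**Lemma 2.** *Let $k$ be suboptimal and set $\psi(a)=\varphi_{\nu_k}(a)/a$. Then $\psi$ is nonincreasing, with limits $\mu_k$ at $0$ and $0$ at infinity. If $\mu^*=0$, then $H_k(\theta)=\infty$. If $\mu^*>0$, then $0<H_k(\theta)<\infty$, the equation $\psi(\lambda)=\mu^*$ has a unique solution $\lambda^*$, and the laws $Q_a$ associated with $\nu_k$ satisfy*
$$\lim_{\lambda\downarrow\lambda^*}\int_0^\lambda KL(\nu_k,Q_a)\frac{da}a=H_k(\theta).$$

**Proof.** Write $\varphi=\varphi_{\nu_k}$. It is concave and nondecreasing with $\varphi(0)=0$, so $\psi$ is nonincreasing. The limits of $\psi$ follow from
$$\int\log(1+az)\,d\nu_k(z)\le\varphi(a)\le\min\{a\mu_k,\ 1+\log(1+a)\}.$$
If $\mu^*=0$, then $H_k(\theta)\ge\varphi(1)\int_1^\infty da/a=\infty$.

Otherwise, the concave function $\varphi(a)-a\mu^*$ is positive for small $a>0$ and tends to $-\infty$. It therefore has a unique positive root $\lambda^*$, and
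$$H_k(\theta)=\int_0^{\lambda^*}\psi(a)\,da-\varphi(\lambda^*)\in(0,\infty).$$
By Lemma 1, the integral in the statement equals $\int_0^\lambda\psi(a)\,da-\varphi(\lambda)$, which is continuous in $\lambda$. ∎

As an example, let $\nu_k$ be the Dirac mass at $z>\mu^*>0$. Then $\varphi_{\nu_k}(a)$ equals $az$ for $az\le1$, and $1+\log(az)$ otherwise. If $v>0$ solves $(1+v)e^{-v}=\mu^*/z$, we find $H_k(\theta)=v^2/2$, whereas $D_k(\theta)=v-\log(1+v)$.

## 3. Lower bounds on $\alpha$-robust policies

We use the adversarial counterpart of $\alpha$-consistency.

**Definition 3.** *A policy is $\alpha$-robust if $\bar R_n=o(n^b)$ for all $b>\alpha$.*

Such policies exist only for $\alpha\ge\frac12$ (Auer et al., 2002).

Let us describe the attack. Fix an environment $\theta$ with $\mu^*>0$, a suboptimal arm $k$ and a number $\lambda>\lambda^*$. For real $\tau\ge1$, let $\mathbb P^\tau$ be the law of the game against the following oblivious adversary.

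- At rounds $t\le\tau$, all losses are independent. Arm $k$ has law $Q_{\lambda t/\tau}$, and the other arms have their laws in $\theta$.
- At rounds $t>\tau$, all losses are zero.

Arm $k$ improves gradually, just enough to be the best arm overall. Indeed, define $\gamma>0$ by $\psi(\lambda)=\mu^*-4\gamma$. By Lemma 1,
$$\sum_{t\le\tau}\mathrm{mean}(Q_{\lambda t/\tau})\le\int_0^\tau\mathrm{mean}(Q_{\lambda t/\tau})\,dt=\tau(\mu^*-4\gamma).$$
For $\tau\ge1/\gamma$, the Hoeffding–Azuma inequality then gives
$$\mathbb P^\tau\Big(\sum_{t\le\tau}Z_{k,t}>\tau(\mu^*-3\gamma)\Big)\le e^{-2\gamma^2\tau},\qquad \mathbb P\Big(\sum_{t\le\tau}\xi_t<\tau(\mu^*-2\gamma)\Big)\le e^{-2\gamma^2\tau}, \tag{4}$$
where $(\xi_t)$ is any $[0,1]$-valued sequence whose conditional means are at least $\mu^*$.

A single scale $\tau$ only forces a logarithmic number of pulls. The next lemma adds up the scales.

**Lemma 4.** *Fix a policy and a measurable function $f:(0,1)\to[0,\infty)$. Assume that for every $\lambda>\lambda^*$ and every $u$ with $f(u)>0$, there are events $A_n$, determined by the actions and observations of rounds $t\le n^u$, such that*
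$$\mathbb P_\theta(A_n)\to1\qquad\text{and}\qquad\mathbb P^{n^u}(A_n)\le n^{-f(u)+o(1)}.$$
*Then*
$$\liminf_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}\ge\frac1{H_k(\theta)}\int_0^1f(u)\,du.$$

**Proof.** Put $d(a)=KL(\nu_k,Q_a)$, and consider the game with horizon $n$. By the chain rule, the divergence between the laws of the actions and observations up to time $\tau\le n$, under $\mathbb P_\theta$ and $\mathbb P^\tau$, is
$$\Gamma_n(\tau)=\sum_{t\le\tau}\mathbb P_\theta(I_t=k)\,d(\lambda t/\tau).$$
The data processing inequality, used as in Garivier et al. (2019), gives
$$\Gamma_n(n^u)\ge\mathbb P_\theta(A_n)\log\frac1{\mathbb P^{n^u}(A_n)}-\log2.$$
Since also $\Gamma_n\ge0$, we have $\liminf_n\Gamma_n(n^u)/\log n\ge f(u)$ for every $u$. On the other hand,
$$\log n\int_0^1\Gamma_n(n^u)\,du=\sum_{t=1}^n\mathbb P_\theta(I_t=k)\int_t^nd(\lambda t/\tau)\frac{d\tau}\tau\le\mathbb E_\theta T_k(n)\int_0^\lambda d(a)\frac{da}a.$$
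Divide by $\log^2n$ and apply Fatou's lemma. Then let $\lambda\downarrow\lambda^*$ and use Lemma 2. ∎

**Theorem 5.** *Fix $\alpha\in[\frac12,1)$ and an $\alpha$-robust policy. For every environment $\theta$ and every suboptimal arm $k$,*
$$\liminf_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}\ge\frac{(1-\alpha)^2}{2H_k(\theta)}.$$
*If the policy is anytime, then*
$$\liminf_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}\ge\frac{1-\alpha}{2H_k(\theta)}.$$

Robustness is the only assumption. The bounds therefore apply even to a policy designed for the particular environment $\theta$.

**Proof.** By Lemma 2 we may assume $\mu^*>0$. Fix $b\in(\alpha,1)$ and $u\in(0,1)$, and put $\tau=n^u$. Let $h=n$ for the first claim and $h=\lfloor\tau\rfloor$ for the second. In both cases, the policy acts in the same way up to time $\tau$ whether the horizon is $h$ or $n$.

Set $M=\lceil h^b\rceil$. Let $A_n$ be the event that the arms that are suboptimal in $\theta$ are pulled fewer than $M$ times in total up to time $\tau$. By (1) and Markov's inequality,
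$$\mathbb P_\theta(A_n)\ge1-\frac{\bar R_h}{\Delta M}\longrightarrow1.$$

Consider the adaptive adversary that draws a table of losses as in $\mathbb P^\tau$, and uses it up to and including the $M$-th such pull. Afterwards it sets all losses to zero. Against this adversary, $A_n$ still has probability $\mathbb P^\tau(A_n)$. At horizon $h$ we have
$$R_h\ge G_{k^*}+(G_k-G_{k^*})_+.$$

A pull of an arm that is optimal in $\theta$ adds zero to $G_{k^*}$ in conditional expectation. At most $M$ other pulls occur before the losses vanish. Hence $\mathbb EG_{k^*}\ge-M$.

On $A_n$ the whole table is used, so $G_k-G_{k^*}=\sum_{t\le\tau}(Z_{k^*,t}-Z_{k,t})$. By (4), this sum of table entries is at least $\gamma\tau$, except with probability $2e^{-2\gamma^2\tau}$. Therefore
$$\bar R_h\ge-M+\gamma\tau\big(\mathbb P^\tau(A_n)-2e^{-2\gamma^2\tau}\big),$$
and so $\mathbb P^\tau(A_n)=O(h^b/\tau)$.

Lemma 4 now applies with $f(u)=(u-b)_+$ in the first case, and with $f(u)=(1-b)u$ in the second. The integrals of these functions are $(1-b)^2/2$ and $(1-b)/2$. Let $b\downarrow\alpha$. ∎

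## 4. Bounds on the regret of an audit

Our policies are built from a procedure that we call an *audit*. It plays among the arms that look optimal. It checks the other arms just often enough to certify that its regret against them keeps decreasing.

An audit has four parameters: a size $\Lambda$, a maximal length $N\le e^\Lambda$, a level $L\in[\Lambda^{1/2},\Lambda^2]$, and an integer credit $r\in[\Lambda^3,N]$. Set
$$\varepsilon=\frac1{\log\Lambda},\qquad\mathcal E=\{(1-\varepsilon)^i:\ i=0,\dots,\lceil\Lambda/\varepsilon\rceil\},\qquad L'=L+\log(K|\mathcal E|).$$
We always assume that $\Lambda$ exceeds a threshold $\Lambda_{\min}$, depending only on $K$, beyond which
$$\varepsilon\le\tfrac14,\qquad K\lceil\Lambda^{3/2}\rceil\le\Lambda^3,\qquad KL'/\varepsilon^2\le\Lambda^3. \tag{5}$$
Rounds are counted from the start of the audit, which runs as follows.

1. Pull each arm $\lceil\Lambda^{3/2}\rceil$ times. Let $\hat\nu_k$ and $\hat\mu_k$ be the resulting empirical laws and means, and let $\hat\mu^*=\min_k\hat\mu_k$. The candidate set is $S=\{k:\hat\mu_k\le\hat\mu^*+\varepsilon\}$. For $k\notin S$, set
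$$\hat H_k=\max\Big\{\varepsilon,\ \int_0^{1/\varepsilon}\Big(\frac{\varphi_{\hat\nu_k}(a)}a-\hat\mu^*-16\varepsilon\Big)_+da\Big\},\qquad c_k=\frac{L'}{\hat H_k},\qquad\hat w_k(a)=\max\{\varepsilon,w_{\hat\nu_k}(a)\}.$$
2. Up to round $r$, follow a fresh copy of Exp3-IX on $S$. If $S$ has one element, this means pulling it.
3. At each round $t\in(r,N]$, pull each arm $k\notin S$ with probability $p_{k,t}=c_k/t$. Such a pull is a *check*. With the remaining probability, let the copy of Exp3-IX play its next step.
4. After each round $t>r$, compute for $k\notin S$ and $\eta\in\mathcal E$, with $a=\eta/p_{k,t}$,
$$Y_{k,t}(\eta)=p_{k,t}\big(1-\hat w_k(a)\big)+\mathbf 1_{I_t=k}\log\big(\hat w_k(a)+aZ_{k,t}\big),$$
$$U_{k,t}=\sum_{s=1}^tZ_{I_s,s}-\max_{\eta\in\mathcal E}\frac1\eta\Big(\sum_{s=r+1}^tY_{k,s}(\eta)-L'\Big).$$
If $U_{k,t}>3r-\varepsilon t$ for some $k\notin S$, raise an *alarm* and stop.

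The credit may be chosen at the end of step 1, as a function of all past observations. The procedure is well defined because, by (5), step 1 ends by round $r$, and
$$\sum_{k\notin S}p_{k,t}\le\frac{\varepsilon\Lambda^3}t\le\varepsilon\qquad\text{for }t>r. \tag{6}$$

We begin with arbitrary adversaries. The point is that $U_{k,t}$ is an upper confidence bound on the regret against arm $k$. With $\hat w_k\equiv1$, the supermartingale below is the one used by Neu (2015). The freedom to choose $\hat w_k$ is what will make the bound exact.

**Proposition 6.** *Run an audit against any adversary, possibly interrupting it at a stopping time. Suppose that it lasts $t\le n'$ rounds, where $n'\ge1$ is deterministic. If it is interrupted during step 1, let $S$ be the set of all arms. Let $G_k$ be the regret against arm $k$ over these $t$ rounds. There are an event $F$ and a variable $W\ge0$ such that*
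$$G_k\le W\quad(k\in S),\qquad\qquad G_k\le4r-\varepsilon t+2t\,\mathbf 1_F\quad(k\notin S).$$
*Moreover $\mathbb P(F)\le e^{-L}$ and, for all $x\ge1$,*
$$\mathbb P\big(W>\Lambda^4+(C_0+1)\,x\sqrt{Kn'\log K}\big)\le2e^{-x}.$$

**Proof.** Condition on step 1. Fix $k\notin S$, $\eta\in\mathcal E$ and a round $s>r$. Write $p=p_{k,s}$, $w=\hat w_k(\eta/p)$ and $z=Z_{k,s}$. Given the past and the losses of round $s$, the expectation of $\exp Y_{k,s}(\eta)$ is
$$e^{p(1-w)}\big(1-p(1-w)+\eta z\big)\le e^{\eta z}.$$
Hence $\exp\sum_{i=r+1}^s(Y_{k,i}(\eta)-\eta Z_{k,i})$ is a supermartingale in $s$. Let $F$ be the event that one of these supermartingales ever reaches $e^{L'}$. By Ville's inequality, $\mathbb P(F)\le K|\mathcal E|e^{-L'}=e^{-L}$.

Outside $F$, the regret against $k$ after any round $s>r$ is at most $U_{k,s}$. If $t>r+1$, there was no alarm at round $t-1$, so
$$G_k\le3r-\varepsilon(t-1)+1\le4r-\varepsilon t.$$
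If $t\le r+1$, then $G_k\le t\le4r-\varepsilon t$. On $F$, we use $G_k\le t\le2t-\varepsilon t$.

Now let $W$ be the positive part of the regret of Exp3-IX on its own rounds, plus the number of other rounds. Then $G_k\le W$ for $k\in S$. From the point of view of Exp3-IX, the rest of the audit and the adversary together form an adversary. We extend it with zero losses to exactly $n'$ steps, so that (3) applies.

By (6), the number $X$ of checks is bounded by a sum of independent Bernoulli variables whose total mean is at most $\varepsilon\Lambda^4$. Thus $\mathbb Ee^X\le e^{2\varepsilon\Lambda^4}$, and $X\le\Lambda^4/2+x$ except with probability $e^{-x}$. Step 1 takes at most $\Lambda^3\le\Lambda^4/2$ rounds. The bound on $W$ follows. ∎

Next we show that, in a stochastic environment, the sampling rate matching Section 3 is enough to avoid alarms.

**Proposition 7.** *Fix an environment $\theta$, and let $\Lambda$ be large enough, depending only on $\theta$. With probability at least $1-\exp(-L^{2/3})$, the set $S$ is the set of optimal arms and no alarm is raised. The expected number of pulls of a suboptimal arm $k$ during the audit is at most*
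$$2\Lambda^{3/2}+\Big(\frac1{H_k(\theta)}+o(1)\Big)L\;\mathbb E_\theta\log\frac Nr,$$
*where $o(1)$ tends to zero as $\Lambda\to\infty$, uniformly in the other parameters.*

**Proof.** We analyse the audit as if it continued after an alarm.

*Accuracy of the estimates.* Let $\Omega$ be the event that all the empirical distribution functions of step 1 are uniformly within $\varepsilon^2$ of the true ones. Then
$$\mathbb P_\theta(\Omega^c)\le2K\exp(-2\varepsilon^4\Lambda^{3/2}). \tag{7}$$
From now on, condition on an outcome of step 1 that lies in $\Omega$. All empirical means are within $\varepsilon^2$ of the true ones. So, for large $\Lambda$, $S$ is the set of optimal arms.

Fix a suboptimal arm $k$, and drop the index $k$ from $\nu_k,\hat\nu_k,\hat w_k,\hat H_k,c_k$. Replacing the maximizer $w$ of Lemma 1 by $\max\{\varepsilon,w\}$ changes nothing if $a\le\frac12$, and lowers $g$ by at most $\varepsilon$ otherwise. In both cases the loss is at most $2\varepsilon a$. For $w\ge\varepsilon$, the function $z\mapsto\log(w+az)$ has total variation at most $a/\varepsilon$ on $[0,1]$, so $|g_\nu(a,w)-g_{\hat\nu}(a,w)|\le\varepsilon a$. Consequently
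$$\varphi_\nu(a)\ge g_\nu(a,\hat w(a))\ge\varphi_{\hat\nu}(a)-3\varepsilon a.$$
The same argument applies with $\nu$ and $\hat\nu$ exchanged, and we obtain
$$|\varphi_\nu(a)-\varphi_{\hat\nu}(a)|\le3\varepsilon a,\qquad g_\nu(a,\hat w(a))\ge\varphi_\nu(a)-6\varepsilon a. \tag{8}$$

With $\psi$ as in Lemma 2, set
$$H^-=\int_0^{1/\varepsilon}(\psi(a)-\mu^*-20\varepsilon)_+\,da,\qquad H^+=\int_0^{1/\varepsilon}(\psi(a)-\mu^*-12\varepsilon)_+\,da.$$
By monotone convergence, $H^-\to H_k(\theta)\in(0,\infty]$ as $\Lambda\to\infty$. For large $\Lambda$ we thus have $H^-\ge\varepsilon$, and (8) gives $H^-\le\hat H\le H^+$.

*Number of pulls.* The expected number of checks of arm $k$ is
$$\sum_{r<t\le N}\frac ct\le\frac{L'}{H^-}\log\frac Nr.$$
Moreover $L'/L\to1$, and $N\,\mathbb P_\theta(\Omega^c)\to0$ by (7). Adding the pulls of step 1 proves the second claim.

*Fluctuations.* Since $\psi$ is nonincreasing and at most $1$, there is $\lambda\in[H^+,1/\varepsilon]$ such that $H^+=\int_0^\lambda(\psi(a)-\mu^*-12\varepsilon)\,da$. Together with (5), this yields
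$$\frac1\lambda\int_0^\lambda\psi(a)\,da\ge\mu^*+12\varepsilon+\frac{\hat H}\lambda,\qquad\hat H\le\lambda,\qquad L'\le c\lambda\le r. \tag{9}$$

Fix $\eta\in\mathcal E$, and put $a_s=\eta/p_{k,s}=\eta s/c$. For $s\le c\lambda/\eta$ we have $a_s\le\lambda\le1/\varepsilon$. Since $\hat w(a)\ge\max\{\varepsilon,1-a\}$, every $z\in[0,1]$ satisfies
$$-\frac a\varepsilon\le-\frac{1-\hat w(a)}{\hat w(a)}\le\log(\hat w(a)+az)\le a.$$
Hence, for $r<s\le c\lambda/\eta$, the centred variable $Y_{k,s}(\eta)-\mathbb EY_{k,s}(\eta)$ is bounded by $2/\varepsilon^2$. Its variance is at most $p_{k,s}a_s^2/\varepsilon^2\le\eta/\varepsilon^3$. These variables are independent, and their variances add up to at most $c\lambda/\varepsilon^3$. By Freedman's inequality,
$$\sum_{s=r+1}^t\big(Y_{k,s}(\eta)-\mathbb EY_{k,s}(\eta)\big)\ge-\frac{\varepsilon c\lambda}2\qquad\text{for all }t\le\min\{N,c\lambda/\eta\}, \tag{10}$$
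except with probability $\exp(-\varepsilon^5c\lambda/16)\le\exp(-\varepsilon^5L/16)$.

By (6), the conditional mean of the agent's loss at any round $s>r$ is at most $\mu^*+\varepsilon$. By the Hoeffding–Azuma inequality,
$$\sum_{s=1}^tZ_{I_s,s}\le r+t(\mu^*+2\varepsilon)\qquad\text{for all }t\in(r,N], \tag{11}$$
except with probability $N\exp(-2\varepsilon^2\Lambda^3)$.

*Absence of alarms.* Assume that (11) holds, and that (10) holds for all $\eta\in\mathcal E$. Let $t\in(r,N]$. By (9), $c\lambda/t\in[1/N,1]$. So there is $\eta\in\mathcal E$ such that
$$(1-\varepsilon)c\lambda\le\eta t\le c\lambda.$$
By (8),
$$\mathbb EY_{k,s}(\eta)=p_{k,s}\,g_\nu(a_s,\hat w(a_s))\ge\eta\,(\psi(a_s)-6\varepsilon).$$
As $\psi$ is nonincreasing with values in $[0,1]$, and $\eta t/c\le\lambda$,
$$\sum_{s=r+1}^t\psi(a_s)\ge\int_0^t\psi(\eta s/c)\,ds-r-1\ge\frac t\lambda\int_0^\lambda\psi(a)\,da-r-1.$$
The choice of $\eta$ also gives $\varepsilon c\lambda/2\le\varepsilon\eta t$ and
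$$\frac{L'}\eta=\frac{c\hat H}\eta\le\frac{t\hat H}{(1-\varepsilon)\lambda}\le\frac{t\hat H}\lambda+2\varepsilon t.$$
Combining these estimates with (9) and (10), we get
$$\frac1\eta\Big(\sum_{s=r+1}^tY_{k,s}(\eta)-L'\Big)\ge t(\mu^*+12\varepsilon-6\varepsilon-\varepsilon-2\varepsilon)-r-1.$$
With (11), this shows that $U_{k,t}\le2r+1-\varepsilon t\le3r-\varepsilon t$. So arm $k$ raises no alarm.

Taking all arms and all $\eta$ into account, the total probability of the exceptional events is at most
$$2Ke^{-2\varepsilon^4\Lambda^{3/2}}+e^{\Lambda-2\varepsilon^2\Lambda^3}+K|\mathcal E|\,e^{-\varepsilon^5L/16}.$$
Since $\varepsilon=1/\log\Lambda$ and $\Lambda^{1/2}\le L\le\Lambda^2$, this is at most $\exp(-L^{2/3})$ for large $\Lambda$. ∎

## 5. Optimal policies

### 5.1 A successful audit pays for the next one

The level has to grow with the time scale, so we run audits one after another. The negative regret certified by an audit provides the credit of the next. False alarms are rare, but not rare enough to allow an immediate switch to Exp3-IX. An alarm therefore first triggers a second, stricter audit.

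A *schedule* is a sequence $(\Lambda_j,N_j,L_j)_{j\ge0}$ of admissible sizes, lengths and levels. With $\varepsilon_j=1/\log\Lambda_j$, we require for $j\ge1$ that
$$\Lambda_{j-1}\le\Lambda_j\le2\Lambda_{j-1},\qquad N_j\ge4N_{j-1},\qquad r_j:=\lfloor\varepsilon_{j-1}N_{j-1}/4\rfloor\ge\Lambda_j^3.$$
The associated policy divides time into epochs $j=1,2,\dots$ of lengths $N_j$. Both audits of epoch $j$ have size $\Lambda_j$ and maximal length $N_j$. Whatever is running at the end of the epoch is interrupted.

- The epoch starts with an audit of level $L_j$, whose candidate set we call $S_j$. Its credit is $r_j$ if $j=1$, or if epoch $j-1$ had no alarm and $S_j=S_{j-1}$. Otherwise its credit is $\lceil\Lambda_j^3\rceil$.
- If this audit raises an alarm, a second audit is started, with level $\Lambda_j^2$ and credit $\lceil\Lambda_j^3\rceil$.
- If the second audit raises an alarm, a fresh copy of Exp3-IX is run on all arms.

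Let $n_j$ be the number of rounds of epoch $j$ among the first $n$ rounds. Sums over $j$ below run over the epochs with $n_j>0$. Since lengths at least quadruple, $\sum_j\sqrt{n_j}\le3\sqrt n$.

**Lemma 8.** *(a) Against any adversary,*
$$R_n\le4r_1+\sum_j\big(X_j+2n_j\mathbf 1_{F_j}\big),$$
*where $\mathbb P(F_j)\le2e^{-L_j}$ and, for a universal constant $C_1$ and all $x\ge1$,*
$$\mathbb P\big(X_j>3\Lambda_j^4+C_1\,x\sqrt{Kn_j\log K}\big)\le5e^{-x}.$$

*(b) Fix $\theta$ and a suboptimal arm $k$. If $\Lambda_j$ is large enough, the expected number of pulls of arm $k$ in epoch $j$ is at most*
$$3\Lambda_j^{3/2}+\Big(\frac1{H_k(\theta)}+o(1)\Big)L_j\log\frac{N_j}{r_j},$$
*where $o(1)$ tends to zero as $\Lambda_j\to\infty$, uniformly over schedules.*

**Proof.** (a) Let $F_j$ be the union of the events $F$ of Proposition 6 for the audits of epoch $j$. Let $X_j$ be the sum of $8\lceil\Lambda_j^3\rceil$, of their variables $W$, and of the positive part of the regret of the final copy of Exp3-IX. The probability bounds follow from Proposition 6 and (3), applied conditionally on the past.

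Fix an arm $k$ and add up the bounds of Proposition 6. The only terms not yet accounted for are the terms $4r_j$ with $j\ge2$. Such a term appears only if $k\notin S_j=S_{j-1}$ and the first audit of epoch $j-1$ lasted $N_{j-1}$ rounds. That audit then contributes $-\varepsilon_{j-1}N_{j-1}\le-4r_j$, which cancels it.

(b) By Proposition 7, the credit of the first audit differs from $r_j$ with probability at most $2\exp(-(\Lambda_j/2)^{1/3})$. Since $L_j\log N_j\le\Lambda_j^3$, this possibility adds $o(1)$ to the bound of Proposition 7.

The second audit takes place with probability at most $\exp(-\Lambda_j^{1/3})$, and then costs $O(\Lambda_j^3)$ pulls in expectation. The final copy of Exp3-IX is started with probability at most $\exp(-\Lambda_j^{4/3})$, and costs at most $e^{\Lambda_j}$ pulls. Both contributions are $o(1)$. ∎

Integrating the tails in part (a), we obtain, for a universal constant $C$,
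$$\bar R_n\le C\sqrt{Kn\log K}+4r_1+\sum_j\big(3\Lambda_j^4+4n_je^{-L_j}\big). \tag{12}$$

### 5.2 The lower bounds are attained

Suppose first that the horizon is known. Given $\alpha\in[\frac12,1)$ and a continuous nondecreasing function $\ell:[\alpha,1]\to[0,\infty)$, set
$$\Lambda=\log n,\qquad J=\lceil\Lambda^{1/4}\rceil,\qquad u_j=\alpha+(1-\alpha)\frac jJ.$$
For $0\le j\le J$, take
$$\Lambda_j=\Lambda,\qquad N_j=\lfloor n^{u_j}\rfloor,\qquad L_j=\ell(u_j)\Lambda+\Lambda^{1/2}. \tag{13}$$
For large $n$ this is a schedule, and it covers the game because $N_J=n$. For the other values of $n$, we use Exp3-IX.

Uniformly in $j$, we have $\log(N_j/r_j)=(1+o(1))(1-\alpha)\Lambda/J$. Also $J\Lambda^{3/2}=o(\Lambda^2)$. Summing Lemma 8(b) over the epochs gives a Riemann sum, and so
$$\limsup_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}\le\frac1{H_k(\theta)}\int_\alpha^1\ell(u)\,du. \tag{14}$$

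**Theorem 9.** *Let $\alpha\in[\frac12,1)$. There are a policy that knows the horizon and an anytime policy which both satisfy*
$$\bar R_n\le C\sqrt{Kn\log K}+o(n^\alpha).$$
*In every environment $\theta$ and for every suboptimal arm $k$, they satisfy respectively*
$$\lim_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}=\frac{(1-\alpha)^2}{2H_k(\theta)}\qquad\text{and}\qquad\lim_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}=\frac{1-\alpha}{2H_k(\theta)}.$$

At the minimax rate $\alpha=\frac12$, the optimal coefficient of $\log^2n$ in the stochastic regret is therefore
$$\frac18\sum_{k:\Delta_k>0}\frac{\Delta_k}{H_k(\theta)}$$
when the horizon is known, and twice as much when it is not.

**Proof.** The bound on $\bar R_n$ implies $\alpha$-robustness. By Theorem 5, it is thus enough to prove this bound and the upper limits.

For the first policy, use (13) with $\ell(u)=u-\alpha$. The upper limit is (14). In (12), we have $4r_1\le n^\alpha/\log\Lambda$ and $n_je^{-L_j}\le n^\alpha e^{-\sqrt\Lambda}$. As there are at most $J$ epochs, all the terms after the first add up to $o(n^\alpha)$.

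For the anytime policy, take
$$\Lambda_j=(j+j_0)^3,\qquad N_j=\lfloor e^{\Lambda_j}\rfloor,\qquad L_j=(1-\alpha)\Lambda_j+\Lambda_j^{1/2}.$$
This is a schedule if $j_0$ is large enough, depending only on $K$. Let $J$ now denote the epoch that contains round $n$. For $J\geq2$ we have $N_{J-1}\le n$, so $\Lambda_J\le(1+o(1))\log n$.

In (12), $r_1$ is a constant and $\sum_j\Lambda_j^4$ is polylogarithmic in $n$. Since $n_j\le e^{\Lambda_j}$,
$$n^{-\alpha}\sum_jn_je^{-L_j}\le\sum_j(n_j/n)^\alpha e^{-\sqrt{\Lambda_j}},$$
which tends to zero by dominated convergence. This proves the bound on $\bar R_n$.

Finally, fix $\theta$. The finitely many epochs to which Lemma 8(b) does not apply contribute a constant number of pulls. We have $\sum_{j\le J}\Lambda_j^{3/2}=O(J^{11/2})=o(\Lambda_J^2)$. Moreover $\log(N_j/r_j)\sim\Lambda_j-\Lambda_{j-1}$ as $j\to\infty$, so that
$$\sum_{j\le J}L_j\log\frac{N_j}{r_j}\sim(1-\alpha)\sum_{j\le J}\Lambda_j(\Lambda_j-\Lambda_{j-1})\sim\frac{1-\alpha}2\Lambda_J^2.$$
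The upper limit follows from Lemma 8(b). ∎

The constant $C$ can be made optimal if we give up environments with several optimal arms. Let $\mathcal V_n$ be the infimum of $\bar R_n$ over all policies. It is of order $\sqrt n$ for fixed $K$.

**Proposition 10.** *There is a policy that knows the horizon and satisfies $\bar R_n\le\mathcal V_n+o(\sqrt n)$. In every environment with a single optimal arm, and for every other arm $k$, it also satisfies*
$$\lim_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}=\frac1{8H_k(\theta)}.$$

**Proof.** Modify the first policy of Theorem 9, with $\alpha=\frac12$, in two ways. In every audit, let $S$ consist of a single arm with the smallest empirical mean. When a second audit raises an alarm, switch for the rest of the game to a policy whose worst-case expected regret at horizon $n$ is at most $\mathcal V_n+1$.

The proof of Proposition 6 does not depend on how $S$ is chosen. Now $W$ only counts step 1 and the checks, so $\mathbb EW\le\Lambda^4$. The first term of (12) thus disappears, and the expected regret before the switch is $o(\sqrt n)$. Extending the adversary with zero losses shows that the expected regret after the switch is at most $\mathcal V_n+1$.

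If the optimal arm is unique, then $S=\{k^*\}$ on the event $\Omega$ for large $\Lambda$, and Proposition 7 remains true. The switch has probability at most $J\exp(-\Lambda^{4/3})=o(1/n)$, so (14) still holds. Theorem 5 gives the matching lower limit. ∎

## 6. High probability guarantees and other tail requirements

The proofs above show that the cost of robustness is determined by how unlikely each size of regret is required to be. We now make this explicit. Let $\alpha\in[\frac12,1)$, and let $\ell:[\alpha,1]\to[0,\infty)$ be continuous and nondecreasing.

**Definition 11.** *A policy has tail profile $\ell$ if, for every $u\in(\alpha,1)$,*
$$\sup_{\text{adversaries}}\mathbb P(R_n>n^u)\le n^{-\ell(u)+o(1)}.$$

**Theorem 12.** *If a policy has tail profile $\ell$, even against oblivious adversaries only, then for every environment $\theta$ and every suboptimal arm $k$,*
$$\liminf_{n\to\infty}\frac{\mathbb E_\theta T_k(n)}{\log^2n}\ge\frac1{H_k(\theta)}\int_\alpha^1\ell(u)\,du.$$
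*The policy defined by (13) has tail profile $\ell$ against all adaptive adversaries, and attains this bound for all $\theta$ and $k$.*

**Proof.** For the lower bound, assume $\mu^*>0$ and use the notations of Section 3. Fix $u\in(\alpha,1)$, put $\tau=n^u$, and let
$$A_n=\Big\{\sum_{t\le\tau}Z_{I_t,t}\ge\tau(\mu^*-2\gamma)\Big\}.$$
By (4), we have $\mathbb P_\theta(A_n)\to1$ and
$$\mathbb P^\tau(A_n)\le\mathbb P^\tau(R_n\ge\gamma\tau)+e^{-2\gamma^2\tau}.$$
The right-hand side is at most $n^{-\ell(u')+o(1)}$ for every $u'\in(\alpha,u)$. By continuity of $\ell$, it is at most $n^{-\ell(u)+o(1)}$. Lemma 4 applies with $f=\ell$ on $(\alpha,1)$ and $f=0$ elsewhere.

For the policy (13), the matching upper limit is (14). It remains to check its tail profile. Fix $u\in(\alpha,1)$ and apply Lemma 8(a) with $x=\Lambda^2$. Except with probability $5Je^{-\Lambda^2}$, we have $4r_1+\sum_jX_j=o(n^u)$.

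The epochs with $N_j\le n^u/8$ have total length at most $n^u/6$, so their terms $2n_j\mathbf 1_{F_j}$ add up to at most $n^u/3$. Every other epoch has $u_j\ge u-(\log8)/\Lambda$. The probability that one of the corresponding events $F_j$ occurs is therefore at most
$$2J\,n^{-\ell(u-(\log 8)/\Lambda)}=n^{-\ell(u)+o(1)}.$$
Outside these exceptional events, $R_n\le n^u$ for large $n$. ∎

As a special case, fix $\beta>0$ and consider the guarantee of Bubeck and Slivkins (2012): regret $\tilde O(\sqrt n)$ with probability at least $1-n^{-\beta}$. Any policy with this guarantee has the constant profile $\ell\equiv\beta$ on $[\frac12,1]$. Conversely, take this profile in (13) and apply Lemma 8(a) with $x=(\beta+1)\Lambda$. We get $R_n=O(\sqrt n\log n)$, except with probability
$$2Jn^{-\beta}e^{-\sqrt\Lambda}+5Jn^{-\beta-1},$$
which is at most $n^{-\beta}$ for large $n$. The optimal stochastic regret under this guarantee is therefore
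$$\Big(\frac\beta2\sum_{k:\Delta_k>0}\frac{\Delta_k}{H_k(\theta)}+o(1)\Big)\log^2n.$$
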